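\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{eg}[thm]{Example}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\numberwithin{equation}{section}

\def\E{\mathbb{E}}
\def\dbP{\mathbb{P}}
\def\dbQ{\mathbb{Q}}
\def\dbF{\mathbb{F}}
\def\dbG{\mathbb{G}}
\def\dbR{\mathbb{R}}
\def\dbV{\mathbb{V}}
\def\cA{\mathcal{A}}
\def\cC{\mathcal{C}}
\def\cD{\mathcal{D}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cJ{\mathcal{J}}
\def\cK{\mathcal{K}}
\def\cM{\mathcal{M}}
\def\cS{\mathcal{S}}
\def\cW{\mathcal{W}}
\def\fh{\mathfrak{h}}
\def\Ent{\mathrm{Ent}}
\def\th{\theta}
\def\e{\varepsilon}
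\def\k{\kappa}
\def\La{\Lambda}
\def\la{\langle}
\def\ra{\rangle}
\def\1{\mathbf{1}}

\begin{document}

\title{\bf Hidden Monotonicity and Global Wellposedness of the Kyle-Back Game with Nearly Quadratic Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the continuous time Kyle-Back game with bounded inside information and a non-quadratic trading cost. Qiao and Zhang described its equilibria by a forward backward SDE, which they solved over a small time duration. We prove existence and uniqueness of equilibrium over every time duration, among all path dependent pricing rules and all strategies of finite entropy, and we show that the set value is a single point. The second derivative of the cost is assumed to be bounded above and away from zero, and the cost must be close to quadratic. One sufficient form of this closeness is that the second derivative is Lipschitz at the origin and the range of the inside information is small; the threshold then depends neither on the duration nor on the prior, which may be continuous. The proof rests on a hidden monotonicity: when two equilibria are coupled through the sum of the order flow and the integrated price, the game satisfies the Lasry-Lions condition up to an error which we control uniformly in time. Our second result needs no closeness and allows bounded trading rates. For costs which grow at least quadratically and have a second order expansion with cubic remainder at the origin, all equilibria and all points of the set value, whenever they exist, converge after rescaling to Back's bridge equilibrium and its value as the duration tends to infinity, at a polynomial rate.
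\end{abstract}

\noindent{\bf Keywords.} Kyle-Back model, trading cost, forward backward SDE, Lasry-Lions monotonicity, set value, Schr\"odinger bridge

\medskip
\noindent{\it 2020 AMS Mathematics subject classification:} 91A27, 91G15, 60H10, 49N80

\section{Introduction}

In the model of Kyle \cite{Kyle} and Back \cite{Back}, an insider who knows the value $V$ of an asset hides his orders among those of noise traders. A market maker sees only the total order $Q$ and quotes the conditional expectation $P$ of $V$. We suppose that trading at rate $\th$ costs the insider $f(\th)$ per unit of time, because of execution costs or legal risk. The basic questions are whether this game has an equilibrium on a given interval $[0,T]$, and whether it has only one.

For two special costs an equilibrium can be constructed directly. When $f=0$ it is Back's bridge equilibrium; see \cite{Back,Cho} for its uniqueness within structured classes of pricing rules, and Back-Cocquemas-Ekren-Lioui \cite{BCEL} for its relation to optimal transport. Quadratic costs were treated by Barger-Donnelly \cite{BD} for Gaussian $V$ and by \c{C}etin \cite{Cetin} for non-Gaussian $V$. Acciaio-\c{C}etin \cite{AC} identified the latter equilibrium as a Schr\"odinger bridge and proved its convergence to Back's equilibrium as the cost vanishes. In the equilibria of \cite{Back,Cetin}, $Q$ is a Brownian motion for the market maker and $P_t$ is a function of $(t,Q_t)$. An arbitrarily small change of the cost can destroy this structure, see Example \ref{eg}.

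For general costs, Qiao-Zhang \cite{QZ} showed that the equilibria correspond to the solutions of a coupled forward backward SDE (FBSDE). They solved it for small $T$ and finitely many values of $V$, introduced the set value of the game, and pointed to an unexplored analogy with mean field games. The restriction on $T$ is a serious one. Over a short time the insider reveals little and can almost ignore his price impact, whereas the classical model corresponds, by scaling, to $T\to\infty$. The obstacle to a global theory is that the volatility of the forward equation depends on the martingale integrand of the backward one.

Our main result, Theorem \ref{thm-main}, removes the restriction on $T$ for nearly quadratic costs. Let $V$ lie in an interval of length $\ell$, and let $f(0)=f'(0)=0$ and $c/\La\le f''\le c\La$. We assume either
\[
|f''(\th)-c|\le \k_0\frac{c^2}{\ell}|\th|,\qquad\mbox{or}\qquad V\mbox{ takes at most $N$ values and }\ |f''-c|\le \frac{\k_0c}{\sqrt{\log N}},
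\]
where $\k_0>0$ depends only on $\La$. Then for every $T$ the game has exactly one equilibrium, all approximate equilibria converge to it, and the set value is a single point. Pricing rules may depend on the whole path, and strategies are only required to have finite entropy. The first condition allows any prior on the interval. If $f''$ is Lipschitz at the origin, it holds when $\ell$ is small, and it holds for any given $\ell$ once a large enough quadratic term is added to $f$. We are not aware of an earlier existence or uniqueness theorem for this game which covers non-quadratic costs, general priors and arbitrary durations.

The proof makes the analogy with mean field games precise. We compare two equilibria along the same path of $Q_t+c^{-1}\int_0^tP_sds$, rather than along the same path of $Q$. For a quadratic cost, the insider's payoff then interacts with the market only through the squared pricing error, and this interaction is monotone in the sense of Lasry-Lions \cite{LL}. For other costs an error term appears. A Gronwall estimate of it would grow with $T$. We bound it uniformly in $T$ by an inequality of Hardy type for the equilibrium trading rate.

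That a change of variables can reveal monotonicity is an idea of Bansil-M\'esz\'aros \cite{BM}, who use canonical transformations in mean field games; our change of variables is instead determined by the equilibrium. The use of propagated monotonicity to continue a local solution comes from the theory of master equations, see e.g.\ \cite{GMMZ,MZZ}. Our Hardy inequality is related to the estimates for enlarged filtrations of Yor \cite{Yor} and Ankirchner-Dereich-Imkeller \cite{ADI}.

We then let $T\to\infty$ without any closeness condition. Theorem \ref{thm-limit} assumes only that $V$ is bounded, that $f$ dominates a positive multiple of $\th^2$, and that $f(\th)=\frac c2\th^2+O(|\th|^3)$ near zero. Trading rates may be bounded, as in the example of \cite{QZ}. We show that all equilibria converge after rescaling to Back's equilibrium, and that all points of the rescaled set value converge to its value, at a polynomial rate. This complements \cite{AC}, where one family of equilibria with quadratic costs is followed, and \cite{QZ}, where Back's value is shown to belong to the set value in the Gaussian model with $f=0$.

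Two limitations should be noted. Theorem \ref{thm-main} does not cover bounded trading rates, so it does not contain the small time theorem of \cite{QZ}. Theorem \ref{thm-limit} does not assert that equilibria exist.

Section \ref{sect-model} presents the model. Section \ref{sect-apriori} compares an arbitrary equilibrium with a Schr\"odinger bridge. We prove the monotonicity in Section \ref{sect-mon}, the global wellposedness in Section \ref{sect-global}, and the large time limit in Section \ref{sect-limit}. Three auxiliary lemmas are proved in the Appendix.

\section{The Kyle-Back model with trading costs}\label{sect-model}

\subsection{The weak formulation}

We follow \cite{QZ}. Let $B$ be the canonical process on $C([0,T])$, $\dbP$ the Wiener measure, and $\dbF$ the augmented filtration of $B$. The total order is $Q\equiv B$. The law $\mu$ of $V$ is carried by a compact interval $I$ of length $\ell>0$, and we write $\la\varphi\ra:=\int\varphi(v)\mu(dv)$. A {\it pricing rule} is an $I$-valued $\dbF$-progressively measurable process $P$. We set $\|P\|^2:=\E\int_0^T|P_t|^2dt$.

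Let $\cA'$ be the set of $\dbF$-progressively measurable $\th'$ such that $\int_0^T|\th'_t|^2dt<\infty$ a.s.,
\[
M^{\th'}_t:=\exp\Big(\int_0^t\th'_sdB_s-\frac12\int_0^t|\th'_s|^2ds\Big)
\]
is a martingale, and $\E^{\th'}\int_0^T|\th'_t|^2dt<\infty$. Here $\E^{\th'}$ is the expectation under $d\dbP^{\th'}:=M^{\th'}_Td\dbP$. The last condition means finite relative entropy, since
\begin{equation}\label{ent}
\Ent(\dbP^{\th'}|\dbP^{\th''})=\frac12\E^{\th'}\int_0^T|\th'_t-\th''_t|^2dt .
\end{equation}
The cost is a Borel function $f:\dbR\to[0,\infty]$ with $f(0)=0$; infinite values encode constraints. The payoff and the value of the insider of type $v\in I$ are
\[
J(P;v,\th'):=\E^{\th'}\int_0^T\big[(v-P_t)\th'_t-f(\th'_t)\big]dt,\qquad J^*(P;v):=\sup_{\th'\in\cA'}J(P;v,\th').
\]

A {\it strategy} $\th\in\cA$ is a jointly measurable family $\th^v\in\cA'$, $v\in I$, such that $\dbP^\th(dv,d\omega):=\mu(dv)\dbP^{\th^v}(d\omega)$ has finite entropy relative to $\mu\otimes\dbP$. Under $\dbP^\th$ we write $\th_t$ for $\th^V_t$ and $\E^\th_t$ for the expectation given $\cF_t$. The process $B^\th:=B-\int_0^\cdot\th_tdt$ is a Brownian motion in the insider's filtration $\dbG$, where $\cG_t:=\sigma(V)\vee\cF_t$. The posterior and the rational price are
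\begin{equation}\label{bayes}
X^\th_t(dv):=\frac{M^{\th^v}_t\mu(dv)}{\la M^{\th^\cdot}_t\ra},\qquad P^\th_t:=\int vX^\th_t(dv)=\E^\th_t[V].
\end{equation}
We denote the resulting payoff and the average regret by
\[
y^\th(v):=J(P^\th;v,\th^v),\qquad \varrho(\th):=\la J^*(P^\th;\cdot)-y^\th\ra .
\]

\begin{defn}\label{defn}
A pair $(P,\th)$ is an $\e$-equilibrium if $\la J^*(P;\cdot)-J(P;\cdot,\th^\cdot)\ra\le\e$ and $\|P-P^\th\|\le\e$. It is an equilibrium if this holds with $\e=0$. The set value $\dbV$ consists of the limits in $L^1(\mu)$ of $J(P_n;\cdot,\th_n^\cdot)$, where $(P_n,\th_n)$ is an $\e_n$-equilibrium and $\e_n\to0$.
\end{defn}

\begin{rem}
Equilibria are identified up to null sets. Apart from this, we depart from \cite{QZ} by allowing unbounded strategies and by keeping prices in $I$. If $f=\infty$ outside a bounded set, neither change affects $\dbV$: only bounded strategies matter, and projecting the price of an $\e$-equilibrium onto $I$ changes all payoffs by $O(\e)$.
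\end{rem}

\subsection{The cost function}

Below, $c>0$ and $\La\ge1$ are constants. The first assumption is used for wellposedness.

\begin{assum}\label{assum-A}
$f\in C^1(\dbR)$, $f(0)=f'(0)=0$, and $f'$ is Lipschitz with $c/\La\le f''\le c\La$ a.e. Moreover, for some $\k\in(0,1]$, one of the following holds:

(i) $|f''(\th)-c|\le\k c^2|\th|/\ell$ for a.e.\ $\th$;

(ii) $V$ takes at most $N$ values, where $N\ge2$, and $|f''-c|\le\k c/\sqrt{\log N}$ a.e.
\end{assum}

The second one is used for the large time limit.

\begin{assum}\label{assum-B}
$f(\th)\ge\frac{c}{2\La}\th^2$ for all $\th$, and there are $K,r>0$ such that $|f(\th)-\frac c2\th^2|\le K|\th|^3$ for $|\th|\le r$.
\end{assum}

Map $I$ affinely onto $[0,1]$, and measure time in units of $(c/\ell)^2$, orders in units of $c/\ell$, and payoffs in units of $c$. This gives an equivalent game with cost $c\ell^{-2}f(\ell\th/c)$ and the same $\La,\k$. {\it We therefore assume from now on that $c=1$ and $I=[0,1]$}, and that $r\le1$. Unless stated otherwise, $C$ denotes a constant which depends only on $\La$.

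\subsection{The insider's problem and the FBSDE}

Under Assumption \ref{assum-A}, put
\[
H(z):=\sup_\th[z\th-f(\th)],\qquad D(\th',\th):=f(\th')-f(\th)-f'(\th)(\th'-\th)\ge\frac{|\th'-\th|^2}{2\La}.
\]

\begin{lem}\label{lem-insider}
Let Assumption \ref{assum-A} hold. Let $P$ be a pricing rule, and let $\xi^v$ be $\cF_T$-measurable, jointly in $v$, with $0\le\xi^v\le k$. The BSDE
\[
Y^v_t=\xi^v+\int_t^TH(v-P_s+Z^v_s)ds-\int_t^TZ^v_sdB_s
\]
has a unique solution with bounded $Y^v$, and $0\le Y^v_t\le k+\frac\La2(T-t)$. The family $\th^v:=H'(v-P+Z^v)$ belongs to $\cA$, and
\begin{gather}
Y^v_0-J(P;v,\th')-\E^{\th'}[\xi^v]=\E^{\th'}\int_0^TD(\th'_t,\th^v_t)dt\qquad\mbox{for all }\th'\in\cA',\label{breg}\\
\E^{\th^v}_t\int_t^T|\th^v_s|^2ds\le4\La k+4\La^2(T-t),\qquad \E\int_0^T|\th^v_s|^2ds\le4\La k+4\La^2T.\label{bmo}
\end{gather}
\end{lem}

We call $\th$ the {\it best response} to $(P,\xi)$, or to $P$ when $\xi=0$. By \eqref{breg}, equilibria correspond to solutions, with $Y$ bounded, of
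\begin{equation}\label{FBSDE}
\left\{\begin{array}{l}
X=X^\th,\qquad P_t=\displaystyle\int vX_t(dv),\qquad\th^v=H'(v-P+Z^v),\\[2mm]
Y^v_t=\displaystyle\int_t^TH(v-P_s+Z^v_s)ds-\int_t^TZ^v_sdB_s .
\end{array}\right.
\end{equation}
For finitely many types this is the FBSDE (3.10) of \cite{QZ}, with the forward equation in integrated form. Both \eqref{bayes} and the BSDE are preserved by conditioning on $\cF_t$. Hence, for a.e.\ path up to time $t$, the continuation of an equilibrium is an equilibrium for the duration $T-t$ and the prior $X_t$.

We shall use three elementary facts.

\smallskip
\noindent{\bf (F1)} If $\Ent(\dbQ|\dbQ')\le k$, then $\dbQ(E)\le(k+1)/\log(1/\dbQ'(E))$ for every event $E$. So convergence in probability passes from $\dbQ'$ to $\dbQ$, uniformly over such pairs.

\smallskip
\noindent{\bf (F2)} Consider strategies $\th_n,\tilde\th_n$, possibly with different priors, such that $\|\dbP^{\th_n}-\dbP^{\tilde\th_n}\|_{TV}\to0$ and $\E\int_0^T|\th_n^v|^2dt$ is bounded in $(n,v)$. Then $\|X^{\th_n}_t-X^{\tilde\th_n}_t\|_{TV}\to0$ in $\dbP$-probability for each $t$, and so $\|P^{\th_n}-P^{\tilde\th_n}\|\to0$. Indeed, \eqref{bayes} gives $\E^{\th_n}\|X^{\th_n}_t-X^{\tilde\th_n}_t\|_{TV}\le2\|\dbP^{\th_n}-\dbP^{\tilde\th_n}\|_{TV}$, and (F1) applies by \eqref{ent}.

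\smallskip
\noindent{\bf (F3)} Let $\dbQ\sim\dbP$, and let $u\ge0$ satisfy $\E^\dbQ_t\int_t^Tu_sds\le k$ for all $t$. Then $\E^\dbQ\int_0^TR_tu_tdt\le k\,\E^\dbQ[\sup_tR_t]$ for every continuous adapted $R\ge0$. Indeed, the hypothesis extends to stopping times by continuity; apply it at the first time $R$ reaches a level, and integrate over the levels.

\begin{lem}\label{lem-set}
Let $f(\th)\ge\th^2/(2\La)$. Then $J^*(P;v)$ is uniformly continuous in $P$, uniformly in $v$. If $(P_n,\th_n)$ are $\e_n$-equilibria with $\e_n\to0$, then $\varrho(\th_n)\to0$, and $J(P_n;\cdot,\th_n^\cdot)-J(\tilde P_n;\cdot,\th_n^\cdot)\to0$ in $L^1(\mu)$ whenever $\|P_n-\tilde P_n\|\to0$. In particular, $\dbV$ is the set of $L^1(\mu)$-limits of $y^{\th_n}$ with $\varrho(\th_n)\to0$.
\end{lem}

\section{An a priori estimate for all equilibria}\label{sect-apriori}

Our benchmark is the equilibrium of \cite{Cetin} for the cost $\th^2/2$. There are functions $\Phi,\phi$ such that $g(v,x):=vx-\Phi(x)-\phi(v)$ satisfies
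\begin{equation}\label{schr}
\la e^{g(\cdot,x)}\ra=1,\quad x\in\dbR;\qquad \E[e^{g(v,B_T)}]=1,\quad v\in I.
\end{equation}
This is the Schr\"odinger system for the marginals $\mu$, $N(0,T)$ and the cost $|v-x|^2/2$. Such a system has a solution whenever the cost is nonnegative and integrable for the product of the marginals \cite[Section 4]{Nutz}; see also \cite[Theorem 4.1]{Cetin}. Define
\[
a(v,t,x):=\partial_x\log\E[e^{g(v,x+B_{T-t})}],\qquad a^v_t:=a(v,t,B_t),\qquad\cS_T:=\la\phi\ra+\E[\Phi(B_T)].
\]

\begin{lem}\label{lem-schr}
(i) $0\le\Phi'\le1$, $0\le\Phi''\le\frac14$, $|a|\le1$, and $a$ is uniformly Lipschitz in $x$.

(ii) Under $\dbP^a$, $B$ is an $\dbF$-Brownian motion, $a_t$ is a $\dbG$-martingale with $a_T=V-\Phi'(B_T)$, and $\E^a_t[a_t]=0$. Moreover,
\begin{equation}\label{S}
\E^a[VB_T]-\cS_T=\E^a[g(V,B_T)]=\frac12\E^a\int_0^T|a_t|^2dt.
\end{equation}

(iii) $\E^a|a_t|^2\le T^{-1/2}\wedge(T-t)^{-1}$ and $\E^a\int_0^T|a_t|^3dt\le C(1+T)^{-1/6}$. If $V$ takes at most $N$ values, then $\E^a\int_0^T|a_t|^2dt\le2\log N$.
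\end{lem}

Given $\th\in\cA$, we work under $\dbP^\th$ and set
\[
b_t:=\E^\th_t[\th_t],\qquad\alpha_t:=\th_t-b_t,\qquad W_t:=B_t-\int_0^tb_sds=B^\th_t+\int_0^t\alpha_sds.
\]
The innovation $W$ is an $\dbF$-Brownian motion. We run the benchmark with the same noise:
\[
W^0_t=B^\th_t+\int_0^tz_sds,\qquad z_t:=a(V,t,W^0_t).
\]
This SDE has a unique strong solution, and $(V,W^0,z)$ has the law of $(V,B,a)$ under $\dbP^a$. By the Markov property, $z$ is a $\dbG$-martingale.

Define $(q,K')$ as $(3,\k)$ under Assumption \ref{assum-A} (i), as $(2,\k/\sqrt{\log N})$ under Assumption \ref{assum-A} (ii), and as $(3,K+r^{-3})$ under Assumption \ref{assum-B}.

\begin{prop}\label{prop-apriori}
Let Assumption \ref{assum-A} or \ref{assum-B} hold. For every $\th\in\cA$,
\[
|\la y^\th\ra-\cS_T|+\E^\th\Big[\int_0^T\big(b_t^2+|\alpha_t-z_t|^2\big)dt+|\Phi'(W_T)-\Phi'(W^0_T)|^2\Big]\le C\varrho(\th)+CK'\,\E^a\!\int_0^T|a_t|^qdt.
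\]
\end{prop}

\begin{proof}
We may assume $\varrho(\th)<\infty$. Write $P=P^\th$ and $\Theta:=K'\E^a\int_0^T|a_t|^qdt$.

{\bf Step 1.} We bound $\la y^\th\ra$ from below. Under Assumption \ref{assum-A} let $\sigma:=T$. Under Assumption \ref{assum-B} let $\sigma:=\inf\{t:|a_t|\ge r\}\wedge T$; then Doob's inequality gives $\dbP^a(\sigma\le t)\le r^{-3}\E^a|a_t|^3$ for $t<T$. In both cases $\E^a[T-\sigma]\le\Theta$. The insider may follow $a$ until $\sigma$ and then stop trading. Since $(V-P_t)a_t-\frac12a_t^2\le1$ and $\E^a[P_ta_t]=0$, we get from \eqref{S}
\begin{equation}\label{lower}
\la y^\th\ra+\varrho(\th)\ge\E^a\int_0^\sigma\big[(V-P_t)a_t-f(a_t)\big]dt\ge\E^a\int_0^T\Big[Va_t-\frac12a_t^2\Big]dt-2\Theta=\cS_T-2\Theta .
\end{equation}

{\bf Step 2.} For the upper bound we write the gross profit as a covariance with a Gaussian variable, in the spirit of \cite{DeMeyer,BCEL}. Since $\E^\th[P_t\th_t]=\E^\th[P_tb_t]=\E^\th[Vb_t]$,
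\[
\la y^\th\ra=\E^\th[VW_T]-\E^\th\int_0^Tf(\th_t)dt=\cS_T+\E^\th[g(V,W_T)]-\E^\th\int_0^Tf(\th_t)dt.
\]
Put $\Delta:=|\Phi'(W_T)-\Phi'(W^0_T)|^2$. As $0\le\Phi''\le\frac14$,
\[
g(V,W_T)\le g(V,W^0_T)+z_T\int_0^T(\alpha_t-z_t)dt-2\Delta .
\]
By \eqref{S} and the martingale property of $z$,
\[
\E^\th[g(V,W_T)]\le\E^\th\int_0^T\Big(z_t\alpha_t-\frac12z_t^2\Big)dt-2\E^\th[\Delta].
\]
Let $\bar z_t:=\E^\th_t[z_t]$ and $u_t:=z_t-\bar z_t$. Then $\E^\th[z_t\alpha_t]=\E^\th[u_t\th_t]$, and so
\begin{equation}\label{upper}
\la y^\th\ra\le\cS_T-2\E^\th[\Delta]-\E^\th\int_0^T\Big[f(\th_t)-u_t\th_t+\frac12u_t^2+\frac12\bar z_t^2\Big]dt .
\end{equation}

For all real $\th,u$ we have
\[
f(\th)-u\th+\frac12u^2\ge\frac{|\th-u|^2}{8\La}-(4\La)^3K'|u|^q .
\]
If $|\th|\le4\La|u|$, this follows from $f(\th)\ge\frac12\th^2-K'|\th|^q$, which holds on $\dbR$ in all three cases. Otherwise it follows from $f(\th)-u\th\ge\th^2/(4\La)$. Finally,
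\[
\E^\th\big[|\th_t-u_t|^2+\bar z_t^2\big]=\E^\th\big[b_t^2+|\alpha_t-z_t|^2\big],\qquad\E^\th|u_t|^q\le8\E^a|a_t|^q.
\]
Inserting these in \eqref{upper} and comparing with \eqref{lower} proves the claim.
\end{proof}

\section{The hidden monotonicity}\label{sect-mon}

We first explain the idea for $f(\th)=\th^2/2$. The process $Q+\int_0^\cdot P_tdt$ has drift $\hat\th:=\th+P$, and
\[
(v-P)\th-\frac12\th^2=v\hat\th-\frac12\hat\th^2+\frac12(v-P)^2-\frac12v^2 .
\]
The control and the price are now separated. If $m,\tilde m$ are finite measures with barycenters $P,\tilde P$, then
\[
\int\big[(v-\tilde P)^2-(v-P)^2\big](\tilde m-m)(dv)=-\big[m(I)+\tilde m(I)\big]|\tilde P-P|^2\le0 .
\]
This is the Lasry-Lions condition. It is essential that it holds for measures of different masses, since two equilibria give different likelihoods to the same path.

Accordingly, let $\cM$ be the set of strictly positive $x\in L^1(\mu)$. Each $x\in\cM$ represents the prior $x\mu/\la x\ra$, which satisfies Assumption \ref{assum-A} whenever $\mu$ does.

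\begin{thm}\label{thm-mon}
There is $\k_0>0$, depending only on $\La$, with the following property. Let Assumption \ref{assum-A} hold with $\k\le\k_0$, and let $T>0$ be arbitrary. If $y,\tilde y$ are the insider's values in any two equilibria with priors $x,\tilde x\in\cM$, then
\begin{equation}\label{mon}
\big\la(\tilde y-y)(\tilde x-x)\big\ra\le\frac1{4\La}\big\la(\sqrt{\tilde x}-\sqrt x)^2\big\ra .
\end{equation}
\end{thm}

We prove two estimates first.

\subsection{Two estimates}

For $x,\tilde x\in\cM$ and measurable families $\vartheta^v,\tilde\vartheta^v\in\cA'$, put $m^v:=x(v)M^{\vartheta^v}$, $\tilde m^v:=\tilde x(v)M^{\tilde\vartheta^v}$, and
\begin{equation}\label{notation}
w:=m+\tilde m,\quad L:=\frac{|\tilde m-m|}{w},\quad p:=\frac{\la v\tilde m\ra}{\la\tilde m\ra}-\frac{\la vm\ra}{\la m\ra},\quad\fh_t:=\E\big\la(\sqrt{\tilde m_t}-\sqrt{m_t})^2\big\ra .
\end{equation}

\begin{lem}\label{lem-hell}
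We have
\[
\fh_T=\fh_0+\frac14\E\int_0^T\big\la\sqrt{m_t\tilde m_t}\,|\tilde\vartheta_t-\vartheta_t|^2\big\ra dt,\quad
\E\big\la w_T\sup_tL_t^2\big\ra\le8\fh_T,\quad\E\big[\la w_T\ra\sup_tp_t^2\big]\le32\fh_T .
\]
\end{lem}

\begin{proof}
The drift of $\sqrt{m\tilde m}$ is $-\frac18\sqrt{m\tilde m}\,|\tilde\vartheta-\vartheta|^2$, and $\sqrt{m\tilde m}$ is dominated by the martingale $w$. This gives the identity. Next, $\E\la w_TL_T^2\ra\le2\fh_T$. For each $v$, $L^v$ is a submartingale under the finite measure $w^v_Td\dbP$, so Doob's inequality gives the second claim. With $P:=\la vm\ra/\la m\ra$ we have $\la\tilde m\ra p=\la(v-P)(\tilde m-m)\ra$. This and the symmetric identity give $|p|\le2\la wL\ra/\la w\ra$. The right side is a submartingale under $\la w_T\ra d\dbP$, and the last claim follows from the inequalities of Doob and Jensen.
\end{proof}

The next estimate is the source of the uniformity in $T$. Let $\zeta(\th):=f'(\th)-\th$. Let $\chi(\th):=\1_{\{|\th|>2\}}$ in case (i) of Assumption \ref{assum-A}, and $\chi:=0$ in case (ii).

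\begin{prop}\label{prop-hardy}
Let Assumption \ref{assum-A} hold, and let $(P,\th)$ be an equilibrium. Then $\E^\th_t\int_t^T\chi(\th_s)ds\le C\k$ for all $t$. For every bounded continuous $\dbG$-adapted $L\ge0$, with $L^*:=\sup_tL_t$,
\begin{equation}\label{hardy}
\E^\th\int_0^T\Big(\E^\th_t\big[L_t|\zeta(\th_t)|\big]\Big)^2dt\le C\sqrt\k\;\E^\th[|L^*|^2].
\end{equation}
\end{prop}

\begin{proof}
{\bf Case (i).} Write $\zeta_t:=|\zeta(\th_t)|$ and $\sigma_t^2:=\E^\th_t[\zeta_t^2]$. Since $|z|\le1$, we have $\zeta_t\le\k z_t^2+\La|\th_t-z_t|$ and $\chi(\th_t)\le|\th_t-z_t|^2$. Apply Proposition \ref{prop-apriori} and Lemma \ref{lem-schr} (iii) to the continuation equilibrium at time $t$. This gives
\begin{equation}\label{decay}
\E^\th_t\int_t^T\big[\sigma_s^2+\chi(\th_s)\big]ds\le C\k(1+T-t)^{-1/6},
\end{equation}
and in particular the first claim. This estimate is an average over types. For a single type we only have the growing bound $\E^{\th^v}_t\int_t^T|\zeta(\th^v_s)|^2ds\le C(T-t)$, from \eqref{bmo}. We interpolate between the two.

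For $j\ge0$ let $I_j:=\{t\in[0,T]:2^j\le1+T-t<2^{j+1}\}$ and $R_j^2:=4^j\k^{-1/2}$. By the inequalities of Cauchy-Schwarz and Chebyshev,
\[
\Big(\E^\th_t\big[L_t\zeta_t\1_{\{\zeta_t>R_j\sigma_t\}}\big]\Big)^2\le R_j^{-2}\,\E^\th_t[L_t^2\zeta_t^2].
\]
By (F3) under each $\dbP^{\th^v}$, the expected integral of this over $I_j$ is at most
\[
CR_j^{-2}2^j\,\E^\th[|L^*|^2]=C\sqrt\k\,2^{-j}\,\E^\th[|L^*|^2].
\]
On the other hand, H\"older's inequality with exponents $\frac{48}{25}$ and $\frac{48}{23}$ gives
\[
\Big(\E^\th_t\big[L_t\zeta_t\1_{\{\zeta_t\le R_j\sigma_t\}}\big]\Big)^2\le\Big(\E^\th_t\big[|L^*|^{48/25}\big]\Big)^{25/24}R_j^{1/12}\sigma_t^2 .
\]
By \eqref{decay}, (F3) applies to $u=\sigma^2\1_{I_j}$ with $k=C\k2^{-j/6}$. With Doob's inequality in $L^{25/24}$, the expected integral over $I_j$ is thus at most
\[
CR_j^{1/12}\k2^{-j/6}\,\E^\th[|L^*|^2]\le C\sqrt\k\,2^{-j/12}\,\E^\th[|L^*|^2].
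\]
Summing over $j$ proves \eqref{hardy}.

{\bf Case (ii).} Now $|\zeta(\th_t)|\le\k(\log N)^{-1/2}(|\alpha_t|+|b_t|)$. Proposition \ref{prop-apriori} and Lemma \ref{lem-schr} (iii) give $\E^\th_t\int_t^Tb_s^2ds\le C\log N$. By (F3) and Doob's inequality,
\[
\E^\th\int_0^Tb_t^2\big(\E^\th_t[L_t]\big)^2dt\le C\log N\;\E^\th[|L^*|^2].
\]
Index the types by $i$, let $X^i$ be their posterior probabilities, and let $\gamma:=1/(1+\log N)$. Under $\dbP^{\th^i}$ we have $dX^i=X^i\alpha^i(dB^{\th^i}+\alpha^idt)$, so $(X^i)^\gamma$ has drift $\frac12\gamma(1+\gamma)(X^i)^\gamma|\alpha^i|^2$. Since $X^i\le1$,
\[
\E^{\th^i}_t\int_t^T(X^i_s)^\gamma|\alpha^i_s|^2ds\le\frac2\gamma .
\]
Moreover $\sum_i(X^i)^{1-\gamma}\le N^\gamma\le3$, so that
\[
\Big(\sum_iX^iL^i|\alpha^i|\Big)^2\le3\sum_iX^i\,|L^i|^2(X^i)^\gamma|\alpha^i|^2 .
\]
By (F3) under each $\dbP^{\th^i}$, the expected integral of this is at most $6\gamma^{-1}\E^\th[|L^*|^2]$. Hence \eqref{hardy} holds, even with $C\k^2$.
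\end{proof}

\subsection{Proof of Theorem \ref{thm-mon}}

Let $(P,\th)$ and $(\tilde P,\tilde\th)$ be the two equilibria. We take $P,\tilde P$ to be non-anticipative Borel functionals with a.s.\ continuous paths, and $\th,\tilde\th$ to be the best responses of Lemma \ref{lem-insider}.

\medskip
{\bf Step 1.} We construct the coupling. The pricing rules need not be regular in the path, so we use a delay. For $n\ge1$ let
\[
\tilde B_t:=B_t+\int_0^t\beta_sds,\qquad\beta_t:=-p_{(t-1/n)^+},\qquad p_t:=\tilde P_t(\tilde B)-P_t(B).
\]
By induction over intervals of length $1/n$, each of $B,\tilde B$ is a non-anticipative functional of the other. So they generate the same filtration. As $|\beta|\le1$, $\tilde B$ is a Brownian motion under $\tilde\dbP:=\dbP^{-\beta}$.

We realize the second equilibrium on $(\tilde B,\tilde\dbP)$; from now on $\tilde P,\tilde\th$ are evaluated at $\tilde B$. Its type $v$ then induces the measure $\dbP^{\tilde\th^v-\beta}$. Use the notation \eqref{notation} with $\vartheta=\th$ and $\tilde\vartheta=\tilde\th-\beta$. The density of $\tilde\dbP$ does not depend on $v$ and cancels in Bayes' formula. Hence the two definitions of $p$ agree, and
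\begin{equation}\label{bary}
\la(v-P)m\ra=0,\qquad\la(v-\tilde P)\tilde m\ra=0 .
\end{equation}

In the first game type $v$ may deviate to $\tilde\th^v-\beta$. In the second he may deviate to $\th^v+\beta$, which induces $\dbP^{\th^v}$. By \eqref{bmo}, both $\dbP^{\th^v}$ and $\dbP^{\tilde\th^v-\beta}$ have entropy bounded in $(n,v)$, relative to both $\dbP$ and $\tilde\dbP$. By \eqref{breg} for these deviations, the expectation of $\int_0^T(|\th^v|^2+|\tilde\th^v|^2)dt$ under either measure is bounded in $(n,v)$. By (F1) and the continuity of the prices, the expectation of $\int_0^T|\beta+p|^2dt$ under either measure tends to $0$ as $n\to\infty$, uniformly in $v$. Thus we may replace $\beta$ by $-p$ in the integrands below, at the cost of an error $o(1)$.

\medskip
{\bf Step 2.} Applying \eqref{breg} to the two deviations, we obtain
\begin{align*}
y(v)-\tilde y(v)&=\E^{\tilde\th^v-\beta}\int_0^T\Big[D(\tilde\th^v,\th^v)+p\tilde\th^v+\beta\big(f'(\th^v)-v+P\big)\Big]dt,\\
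\tilde y(v)-y(v)&=\E^{\th^v}\int_0^T\Big[D(\th^v,\tilde\th^v)-p\th^v-\beta\big(f'(\tilde\th^v)-v+\tilde P\big)\Big]dt .
\end{align*}
Multiply these by $\tilde x(v)$ and $x(v)$, add, and integrate in $v$. By \eqref{bary}, $\la(P-v)\tilde m\ra-\la(\tilde P-v)m\ra=-p\la w\ra$. Therefore
\begin{equation}\label{identity}
-\big\la(\tilde y-y)(\tilde x-x)\big\ra=\E\int_0^T\la\Xi_t\ra dt+o(1),
\end{equation}
where
\[
\Xi:=\tilde mD(\tilde\th,\th)+mD(\th,\tilde\th)+wp^2+p\Big[\tilde m\big(\tilde\th-f'(\th)\big)+m\big(f'(\tilde\th)-\th\big)\Big].
\]

{\bf Step 3.} Let $\eta:=\tilde\th-\th$. We claim that, if $\k_0$ is small,
\begin{equation}\label{pointwise}
\Xi\ge\frac{w}{10\La}(\eta^2+p^2)-2\La^3p^2\big[m\chi(\th)+\tilde m\chi(\tilde\th)\big]-2|p|L\big[m|\zeta(\th)|+\tilde m|\zeta(\tilde\th)|\big].
\end{equation}
Both sides are symmetric in the two equilibria, so assume $m\ge\tilde m$. The square bracket in $\Xi$ equals
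\[
\tilde m\eta+m\big(f'(\tilde\th)-f'(\th)\big)+(m-\tilde m)\zeta(\th),
\]
and $m-\tilde m=wL\le2mL$. If $k_1\le f''\le k_2$ between $\th$ and $\tilde\th$, with $k_2\ge1$, it follows that
\[
\Xi\ge wF-2|p|Lm|\zeta(\th)|,\qquad F:=\frac{k_1}2\eta^2-k_2|p\eta|+p^2 .
\]
There are three cases.
\begin{itemize}
\item If $|\eta|\ge4\La^2$, take $(k_1,k_2)=(\La^{-1},\La)$. As $|p|\le1$, we get $F\ge\eta^2/(4\La)+p^2$.
\item If $|\eta|<4\La^2$ and $\chi(\th)=0$, then for small $\k_0$ we may take $(k_1,k_2)=(0.9,1.1)$. This gives $F\ge(\eta^2+p^2)/10$.
\item If $\chi(\th)=1$, take $(k_1,k_2)=(\La^{-1},\La)$. Then $F\ge\eta^2/(4\La)+p^2-\La^3p^2$, and we use $w\le2m$.
\end{itemize}
This proves \eqref{pointwise}.

\medskip
{\bf Step 4.} Let $\cD:=\E\int_0^T\la w(\eta^2+p^2)\ra dt$, which is finite by Step 1. We have
\[
2|p|\big\la Lm|\zeta(\th)|\big\ra\le\frac{\la m\ra p^2}{20\La}+20\La\la m\ra\Big(\frac{\la Lm|\zeta(\th)|\ra}{\la m\ra}\Big)^2 ,
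\]
and the last ratio is the conditional expectation in \eqref{hardy} for the first equilibrium. The same holds for the second. Apply Proposition \ref{prop-hardy} to both equilibria, using (F3) for the terms with $\chi$. By \eqref{pointwise} and Lemma \ref{lem-hell},
\[
\E\int_0^T\la\Xi_t\ra dt\ge\frac{\cD}{20\La}-C\k\,\E\big[\la w_T\ra\sup_tp_t^2\big]-C\sqrt\k\,\E\big\la w_T\sup_tL_t^2\big\ra\ge\frac{\cD}{20\La}-C_0\sqrt\k\,\fh_T,
\]
where $C_0$ depends only on $\La$. Since $\tilde\vartheta-\vartheta=\eta-\beta$, Lemma \ref{lem-hell} also gives $\fh_T\le\fh_0+\cD+o(1)$. Choose $\k_0$ with $C_0\sqrt{\k_0}\le1/(20\La)$. Then \eqref{identity} yields $\la(\tilde y-y)(\tilde x-x)\ra\le C_0\sqrt\k\,\fh_0+o(1)$. Letting $n\to\infty$ proves \eqref{mon}. \qed

\section{Wellposedness over arbitrary time duration}\label{sect-global}

\begin{thm}\label{thm-main}
Let Assumption \ref{assum-A} hold with $\k\le\k_0$, where $\k_0=\k_0(\La)$ is as in Theorem \ref{thm-mon}. For every $T>0$:

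(i) The game has a unique equilibrium $(P^*,\th^*)$. Equivalently, FBSDE \eqref{FBSDE} has a unique solution $(X,Y,Z)$ with $Y$ bounded.

(ii) If $(P_n,\th_n)$ are $\e_n$-equilibria with $\e_n\to0$, then $\|P_n-P^*\|\to0$ and $\dbP^{\th_n}\to\dbP^{\th^*}$ in total variation. Moreover, $\dbV=\{Y_0\}$.

(iii) $Y^v_t=U(T-t,v,X_t)$, where $U(\tau,v,\nu)$ is the equilibrium value for duration $\tau$ and prior $\nu\sim\mu$. For each $\tau$, $U$ is uniformly continuous in $\nu$ for the total variation distance, uniformly in $v$.
\end{thm}

\begin{proof}
Fix $T$ and let $\cM_1:=\{x\in\cM:\la x\ra=1\}$. We identify priors and posteriors with their densities. For $\tau\le T$, $x\in\cM_1$ and a pricing rule $P$ on $[0,\tau]$, let $\Gamma_{\tau,x}P$ be the rational price, under the prior $x$, of the best response to $P$. Its fixed points are the equilibrium prices. Consider the statement:

\smallskip
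\noindent$(\mathrm H_\tau)$ {\it For every $x\in\cM_1$, $\Gamma_{\tau,x}$ has a fixed point $P^{\tau,x}$. For all sequences $x_n$ and $P_n$, $\|P_n-\Gamma_{\tau,x_n}P_n\|\to0$ implies $\|P_n-P^{\tau,x_n}\|\to0$.}

\smallskip
It is trivial for $\tau=0$. In Steps 1--4 we show that $(\mathrm H_\tau)$ implies $(\mathrm H_{\tau+\delta})$ whenever $\tau+\delta\le T$ and $\delta\le\delta_0$, where $\delta_0>0$ depends only on $\La$ and $T$.

So assume $(\mathrm H_\tau)$. Then the fixed point is unique. If $x_n-\tilde x_n\to0$ in $L^1(\mu)$, then $\|P^{\tau,\tilde x_n}-\Gamma_{\tau,x_n}P^{\tau,\tilde x_n}\|\to0$ by (F2), because the best response does not depend on the prior. Hence $x\mapsto P^{\tau,x}$ is uniformly continuous. By Lemma \ref{lem-set}, so is
\[
U(v,x):=U(\tau,v,x)=J^*(P^{\tau,x};v)\in[0,\La T/2],
\]
uniformly in $v$. We extend $U$ to $\cM$ by $U(v,x):=U(v,x/\la x\ra)$. Theorem \ref{thm-mon} applies to it.

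\medskip
{\bf Step 1.} We set up the game on $[0,\delta]$ with prior $x\in\cM_1$ and terminal reward $U$. Let $k_T:=6\La^2T$. Let $\cK\subset L^1(x\mu\otimes\dbP)$ be the set of densities $M=(M^{\th^v}_\delta)_v$ of strategies such that, for a.e.\ $v$,
\begin{equation}\label{K}
\E\int_0^\delta|\th^v_s|^2ds\le k_T,\qquad\E^{\th^v}_t\int_t^\delta|\th^v_s|^2ds\le k_T,\quad t\le\delta .
\end{equation}
We write $M_t$ for the density process. By \eqref{bmo}, $\cK$ contains the best response to any $(P,\xi)$ with $0\le\xi\le\La T/2$. The conditions \eqref{K} can be written as
\[
\E[-\log M^v_\delta]\le\frac{k_T}2,\qquad\E_t\big[M^v_\delta\log(M^v_\delta/M^v_t)\big]\le\frac{k_T}2M^v_t .
\]
They are convex, and closed in $L^1$ by Fatou's lemma. The first keeps limits strictly positive, so limits are again stochastic exponentials. The second gives uniform integrability. Hence $\cK$ is convex and weakly compact.

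For $M,\tilde M\in\cK$ with strategies $\th,\tilde\th$, the payoff of playing $\tilde M$ when the market expects $M$ is
\[
\cJ(M;\tilde M):=\E\Big\la\int_0^\delta x\tilde M_t\big[(v-P^\th_t)\tilde\th_t-f(\tilde\th_t)\big]dt+x\tilde M_\delta\,U(\cdot,xM_\delta)\Big\ra .
\]
Let $\fh(M,\tilde M):=\E\la x(\tilde M_\delta^{1/2}-M_\delta^{1/2})^2\ra$. This squared Hellinger distance is bounded by the relative entropy of the two joint laws, in either order.

A convex combination $\bar M=\sum_j\lambda_jM_j$ has the strategy $\bar\th_t=\sum_j\lambda_jM_{j,t}\th_{j,t}/\bar M_t$. The uniform convexity of $f$ and \eqref{ent} therefore give
\begin{equation}\label{concave}
\cJ(M;\bar M)-\sum_j\lambda_j\cJ(M;M_j)\ge\frac1\La\sum_j\lambda_j\fh(M_j,\bar M).
\end{equation}
If $\tilde M_n\to\tilde M$ in $L^1$, then $(\tilde M_{n,t},\tilde\th_{n,t})\to(\tilde M_t,\tilde\th_t)$ in measure, by Lemma \ref{lem-hell}. As $(v-P)\th-f(\th)\le\La/2$, Fatou's lemma shows that $\cJ(M;\cdot)$ is upper semicontinuous. Being concave, it is weakly upper semicontinuous.

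\medskip
{\bf Step 2.} We claim that, if $\delta_0$ is small,
\begin{equation}\label{local}
\cJ(M;M)-\cJ(M;\tilde M)+\cJ(\tilde M;\tilde M)-\cJ(\tilde M;M)\le\frac1{2\La}\fh(M,\tilde M),\qquad M,\tilde M\in\cK .
\end{equation}
Use \eqref{notation} with $m=xM$ and $\tilde m=x\tilde M$, and write $\fh=\fh(M,\tilde M)$. The left side equals
\[
\E\Big\la\big[U(\cdot,\tilde m_\delta)-U(\cdot,m_\delta)\big](\tilde m_\delta-m_\delta)\Big\ra-\E\int_0^\delta p_t\la\tilde m_t\tilde\th_t-m_t\th_t\ra dt .
\]
By Theorem \ref{thm-mon}, the first term is at most $\fh/(4\La)$. For the second,
\[
|\tilde m\tilde\th-m\th|\le(m\wedge\tilde m)|\tilde\th-\th|+2L(m|\th|+\tilde m|\tilde\th|).
\]
Lemma \ref{lem-hell}, \eqref{K} and (F3) give
\[
\E\!\int_0^\delta\!\la w\ra p^2dt\le32\delta\fh,\quad\E\!\int_0^\delta\!\big\la(m\wedge\tilde m)|\tilde\th-\th|^2\big\ra dt\le4\fh,\quad\E\!\int_0^\delta\!\big\la L^2(m\th^2+\tilde m\tilde\th^2)\big\ra dt\le8k_T\fh .
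\]
By Cauchy-Schwarz, the second term is at most $2\sqrt{32\delta}\,(1+\sqrt{8k_T})\,\fh$. This is at most $\fh/(4\La)$ for $\delta\le\delta_0(\La,T)$.

\medskip
{\bf Step 3.} We prove existence by Minty's device \cite{Minty}. The sets
\[
\cC(\tilde M):=\{M\in\cK:\cJ(\tilde M;M)\ge\cJ(\tilde M;\tilde M)\},\qquad\tilde M\in\cK,
\]
are weakly compact. If $\bar M=\sum_j\lambda_jM_j$, then by \eqref{local} and \eqref{concave},
\[
\sum_j\lambda_j\big[\cJ(M_j;\bar M)-\cJ(M_j;M_j)\big]\ge\sum_j\lambda_j\Big[\cJ(\bar M;\bar M)-\cJ(\bar M;M_j)-\frac{\fh(M_j,\bar M)}{2\La}\Big]\ge0 .
\]
Thus the convex hull of any finite family $M_j$ is covered by the sets $\cC(M_j)$. By Fan's lemma \cite[Lemma 1]{Fan}, compact sets in a Hausdorff topological vector space with this covering property have a common point. Let $M$ be such a point, with strategy $\th$.

For $\tilde M\in\cK$ and $0<\lambda<1$, put $M^\lambda:=(1-\lambda)M+\lambda\tilde M$. Then
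\[
\cJ(M^\lambda;M)\ge\cJ(M^\lambda;M^\lambda)\ge(1-\lambda)\cJ(M^\lambda;M)+\lambda\cJ(M^\lambda;\tilde M),
\]
so $\cJ(M^\lambda;M)\ge\cJ(M^\lambda;\tilde M)$. Let $\lambda\to0$. By the continuity of $U$ and dominated convergence,
\begin{equation}\label{VI}
\cJ(M;M)\ge\cJ(M;\tilde M)\qquad\mbox{for all }\tilde M\in\cK .
\end{equation}
The best response to $(P^\th,U(\cdot,X^\th_\delta))$ lies in $\cK$. By \eqref{VI} and \eqref{breg}, it coincides with $\th$ for a.e.\ $v$.

Define $P^{\tau+\delta,x}$ as $P^\th$ on $[0,\delta)$, and afterwards as $P^{\tau,X^\th_\delta}$ evaluated at the path $B_{\delta+\cdot}-B_\delta$. It has a progressively measurable version, because $x\mapsto P^{\tau,x}$ is continuous on a separable space. The insider's value at time $\delta$ under this rule is $U(v,X^\th_\delta)$. So his best response is $\th$, followed by the continuation equilibrium. Hence $P^{\tau+\delta,x}$ is a fixed point.

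\medskip
{\bf Step 4.} We prove stability. Suppose $\|P_n-\Gamma_{\tau+\delta,x_n}P_n\|\to0$. Let $\th_n$ be the best response to $P_n$, with value process $Y_n$, posterior $X_n$, and density $M_n\in\cK$ at time $\delta$. Let $M_n^*,X_n^*$ be given by Step 3 for the prior $x_n$, and let $\cJ_n,\fh_n$ refer to this prior.

For a path $\omega$ on $[0,\delta]$, let $P_n^\omega$ be the continuation of $P_n$. Then $\|P_n^\omega-\Gamma_{\tau,X_{n,\delta}(\omega)}P_n^\omega\|\to0$ in probability. By $(\mathrm H_\tau)$, which is uniform in the prior,
\begin{equation}\label{cont}
\|P_n^\omega-P^{\tau,X_{n,\delta}(\omega)}\|\to0\qquad\mbox{in probability.}
\end{equation}
As $Y^v_{n,\delta}(\omega)=J^*(P_n^\omega;v)$, Lemma \ref{lem-set} gives $Y^v_{n,\delta}-U(v,X_{n,\delta})\to0$ in probability, uniformly in $v$. Also $P_n-P^{\th_n}\to0$ on $[0,\delta]$. By (F1) and \eqref{K}, the average payoff of $\tilde M$ against $(P_n,Y_{n,\delta})$ therefore differs from $\cJ_n(M_n;\tilde M)$ by $o(1)$, uniformly in $\tilde M\in\cK$. Since $M_n$ is the best response to $(P_n,Y_{n,\delta})$, \eqref{breg} and \eqref{ent} give
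\[
\cJ_n(M_n;M_n)-\cJ_n(M_n;M_n^*)\ge\frac1\La\fh_n(M_n,M_n^*)-o(1).
\]
Add \eqref{VI} for $M_n^*$ and use \eqref{local}. We obtain $\fh_n(M_n,M_n^*)\to0$. By (F2), $X_{n,t}-X^*_{n,t}\to0$ in probability for each $t\le\delta$. This gives $P_n-P^{\tau+\delta,x_n}\to0$ on $[0,\delta]$. After time $\delta$ the same follows from \eqref{cont} and the uniform continuity of $x\mapsto P^{\tau,x}$. Thus $(\mathrm H_{\tau+\delta})$ holds.

\medskip
{\bf Step 5.} By induction, $(\mathrm H_\tau)$ holds for all $\tau\le T$. This gives (i), and also (iii), because continuations of equilibria are equilibria.

For (ii), Lemma \ref{lem-set} gives $\varrho(\th_n)\to0$. Let $\hat\th_n$ be the best response to $P^{\th_n}$. By \eqref{breg}, $\Ent(\dbP^{\th_n}|\dbP^{\hat\th_n})\le\La\varrho(\th_n)$. By Pinsker's inequality and (F2), $\|P^{\th_n}-P^{\hat\th_n}\|\to0$. Now $(\mathrm H_T)$ gives $P^{\th_n}\to P^*$, and so $P_n\to P^*$. By Lemma \ref{lem-set}, both $J(P_n;\cdot,\th_n^\cdot)$ and $J(P^*;\cdot,\th_n^\cdot)$ converge to $Y_0$ in $L^1(\mu)$. The first convergence shows that $\dbV=\{Y_0\}$. The second, with \eqref{breg}, shows that $\Ent(\dbP^{\th_n}|\dbP^{\th^*})\to0$.
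\end{proof}

\begin{rem}
The function $U$ is the one whose relation to master equations is asked about in \cite[Remark 4.3]{QZ}. Under the hypotheses of Theorem \ref{thm-main} it exists for all times and satisfies the semi-monotonicity \eqref{mon}. The proof neither uses nor establishes differentiability of $U$ in the prior.
\end{rem}

\begin{eg}\label{eg}
(i) In the original units, let $f(\th)=\frac12\th^2+\log\cosh\th$. Then $1\le f''\le2$ and $|f''(\th)-2|\le|\th|$. With $c=\La=2$, Theorem \ref{thm-main} applies to every prior on an interval of length $4\k_0(2)$.

(ii) Let selling be more costly than buying: $f(\th)=\frac12\th^2+\frac\lambda2(\th^-)^2$. If $V$ takes exactly $N\ge2$ values, of any size, and $0<\lambda\le1\wedge\big(\k_0(2)/\sqrt{\log N}\big)$, then Theorem \ref{thm-main} applies.

Here the order flow is not a Brownian motion for the market maker. Indeed, $0\le Y^v_t\le C(T-t)$, so It\^o's formula for $|Y^v|^2$ gives $\E^{\th^*}\int_{T-h}^T|Z^V_t|^2dt\le Ch^2$. Since $H'(z)=z+\frac\lambda{1+\lambda}z^-$,
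\[
\lim_{h\downarrow0}\frac1h\E^{\th^*}[Q_T-Q_{T-h}]=\E^{\th^*}[H'(V-P^*_T)]=\frac\lambda{1+\lambda}\E^{\th^*}[(V-P^*_T)^-].
\]
This is positive, because $X_T$ is equivalent to $\mu$. By uniqueness, this game has no equilibrium of the kind constructed in \cite{Back,Cetin}.
\end{eg}

\section{The set value over large time duration}\label{sect-limit}

We recall Back's equilibrium for $f=0$ and $T=1$. Let $\xi\sim N(0,1)$, and let $\psi$ be the nondecreasing function such that $\psi(\xi)$ has law $\mu$. Let $\Psi$ be the primitive of $\psi$ with $\E[\Psi(\xi)]=0$, and set
\[
\Pi(s,x):=\E[\psi(x+\sqrt{1-s}\,\xi)],\qquad\Psi^*(v):=\sup_x[vx-\Psi(x)].
\]
In this equilibrium the order flow is a Brownian motion $\cW$, $V=\psi(\cW_1)$, the price is $\Pi(s,\cW_s)$, and type $v$ earns $\Psi^*(v)$; see \cite{Back,BCEL}. Note that $\la\Psi^*\ra=\E[\xi\psi(\xi)]$.

\begin{thm}\label{thm-limit}
Let Assumption \ref{assum-B} hold. There is $C$, depending only on $\La,K,r$, such that the following holds for all $T\ge1$ and all priors on $I$.

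(i) If $\varrho(\th)\le T^{-1/6}$, in particular if $(P^\th,\th)$ is an equilibrium, then the Brownian motion $\cW_s:=T^{-1/2}W_{Ts}$ satisfies
\[
\E^\th\Big[|V-\psi(\cW_1)|^2+\sup_{s\le1}\big|T^{-1/2}Q_{Ts}-\cW_s\big|^2+\sup_{s\le1}\big|P^\th_{Ts}-\Pi(s,\cW_s)\big|^2\Big]\le CT^{-1/6}.
\]

(ii) Every $y\in\dbV$ satisfies
\[
\big|\la y\ra-\cS_T\big|\le CT^{-1/6},\qquad\big\la|T^{-1/2}y-\Psi^*|\big\ra\le CT^{-1/12}.
\]
\end{thm}

\begin{proof}
(i) By Lemma \ref{lem-schr} (iii), the left side in Proposition \ref{prop-apriori} is at most $CT^{-1/6}$. Let $\psi_T(x):=\Phi'(\sqrt Tx)$. Since the monotone coupling minimizes the mean square distance,
\begin{equation}\label{psi}
\E|\psi_T(\xi)-\psi(\xi)|^2\le\E^a|\Phi'(B_T)-V|^2\le T^{-1/2}.
\end{equation}
The first term in (i) is now controlled by the decomposition
\[
V-\psi(\cW_1)=z_T+\big[\Phi'(W^0_T)-\Phi'(W_T)\big]+(\psi_T-\psi)(\cW_1).
\]
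The second term is at most $\int_0^Tb_t^2dt$. For the third, use Doob's inequality and $P^\th_{Ts}-\Pi(s,\cW_s)=\E^\th_{Ts}[V-\psi(\cW_1)]$.

(ii) By Lemma \ref{lem-set}, it suffices to treat $y=y^\th$ with $\varrho(\th)\le T^{-1/6}$. The first bound is in Proposition \ref{prop-apriori}. Since $\Psi(\cW_1)=\int_0^1\Pi(s,\cW_s)d\cW_s$, we have
\[
T^{-1/2}\int_0^T(V-P^\th_t)dQ_t=V\cW_1-\Psi(\cW_1)+R\le\Psi^*(V)+R,
\]
where
\[
R:=T^{-1/2}\int_0^T(V-P^\th_t)b_tdt-\int_0^1\big[P^\th_{Ts}-\Pi(s,\cW_s)\big]d\cW_s,\qquad\E^\th|R|\le CT^{-1/12}.
\]
Condition on $V$ and use $f\ge0$. This gives $\la(T^{-1/2}y-\Psi^*)^+\ra\le CT^{-1/12}$.

On the other hand, $\E^a[VB_T]=\sqrt T\,\E[\xi\psi_T(\xi)]$ and $\E^a\int_0^Ta_t^2dt\le1+\log T$. By \eqref{S} and \eqref{psi}, $T^{-1/2}\cS_T\ge\la\Psi^*\ra-CT^{-1/4}$. Hence $\la T^{-1/2}y-\Psi^*\ra\ge-CT^{-1/4}$, and the second bound follows.
\end{proof}

\begin{rem}
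The cost of \cite[Example 4.6]{QZ}, equal to $1-\sqrt{1-\th^2}$ on $[-1,1]$ and infinite elsewhere, satisfies Assumption \ref{assum-B}. So Theorem \ref{thm-limit} applies to it for every bounded $V$. If $V$ is not constant, the insider's average profit is of order $\sqrt T$, yet it varies by at most $CT^{-1/6}$ over the whole set value.
\end{rem}

\section{Appendix}

\noindent{\bf Proof of Lemma \ref{lem-insider}.} We have $0\le H(z)\le\frac\La2z^2$, and $H'$ is Lipschitz. A BSDE with such a generator and a bounded terminal value has a unique solution with bounded $Y$; it obeys the comparison principle, and $\int ZdB$ is a BMO martingale \cite[Chapter 7]{Zhang}. The solution is stable in the data, so it has a version which is measurable in $v$. Comparison gives the bounds on $Y^v$.

Since $\int\th^vdB$ is BMO, $M^{\th^v}$ is a martingale and the BMO property persists under $\dbP^{\th^v}$ \cite{Kazamaki}. Thus $\th^v\in\cA'$. The BMO property also gives $\E\exp(\lambda\int_0^T|Z^v|^2dt)<\infty$ for some $\lambda>0$. By the entropy inequality, $\E^{\th'}\int_0^T|Z^v|^2dt<\infty$ for every $\th'\in\cA'$. We may therefore take expectations in the BSDE under $\dbP^{\th'}$. Since $H(z)-z\th'+f(\th')=D(\th',H'(z))$, this gives \eqref{breg}.

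Taking $\th'=0$ gives the second bound in \eqref{bmo}. The first follows from
\[
0\le Y^v_t=\E^{\th^v}_t\Big[\xi^v+\int_t^T\big[(v-P_s)\th^v_s-f(\th^v_s)\big]ds\Big]
\]
and the inequality
\begin{equation}\label{coercive}
(v-P)\th-f(\th)\le\La-\frac{\th^2}{4\La}.
\end{equation}
In particular $\th\in\cA$. \qed

\bigskip
\noindent{\bf Proof of Lemma \ref{lem-set}.} By \eqref{coercive} and $J(P;v,0)=0$, the supremum in $J^*$ may be restricted to $\E^{\th'}\int_0^T|\th'|^2dt\le4\La^2T$. For $\th'$ of finite cost,
\[
|J(P;v,\th')-J(\tilde P;v,\th')|^2\le\E^{\th'}\int_0^T|\th'_t|^2dt\cdot\E^{\th'}\int_0^T|P_t-\tilde P_t|^2dt .
\]
With (F1), this gives the continuity of $J^*$. For $\e_n$-equilibria, \eqref{coercive} gives $\E^{\th_n}\int_0^T|\th_n|^2dt\le4\La(\La T+\e_n)$. The same argument under $\dbP^{\th_n}$ gives the claimed convergence in $L^1(\mu)$. Taking $\tilde P_n=P^{\th_n}$ proves the remaining claims. \qed

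\bigskip
\noindent{\bf Proof of Lemma \ref{lem-schr}.} By \eqref{schr}, $\Phi'(x)$ and $\Phi''(x)$ are the mean and the variance of the probability $e^{g(v,x)}\mu(dv)$ on $[0,1]$. Thus $|\partial_xg|\le1$ and $|\partial_{xx}g|\le\frac14$. Differentiating under the expectation gives (i).

By It\^o's formula, $M^{a^v}_T=e^{g(v,B_T)}$. So under $\dbP^a$ the law of $B$ is $\dbP$, and $\Phi'(B_T),\Phi''(B_T)$ are the mean and variance of $V$ given $\cF_T$. Differentiating either the integrand or the heat kernel in the definition of $a$, we get
\[
a_t=\E^a\big[V-\Phi'(B_T)\,\big|\,\cG_t\big]=\E^a\Big[\frac{B_T-B_t}{T-t}\,\Big|\,\cG_t\Big],\qquad t<T.
\]
The first formula and \eqref{ent} give (ii).

The first formula also gives $\E^a|a_t|^2\le\E[\Phi''(B_T)]\le T^{-1/2}$, since $\int_\dbR\Phi''dx\le1$. The second gives $\E^a|a_t|^2\le(T-t)^{-1}$ and $\E^a|a_t|^3\le2(T-t)^{-3/2}$. Recall that $|a|\le1$. Splitting the integral at $T-t=T^{1/3}$, we find $\E^a\int_0^T|a_t|^3dt\le T\wedge5T^{-1/6}$. Finally, if $V$ takes at most $N$ values, then $g(v,x)\le-\log\mu(\{v\})$ by \eqref{schr}. Hence $\E^a[g(V,B_T)]\le\log N$, and \eqref{S} completes the proof. \qed

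\end{document}
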